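# When Battling Labelers Cannot Settle: Pure Nash Equilibria of the Value Alignment Game

Claude

*Autonomous unpublished manuscript*

## Abstract

People who label preference data can steer the learned model by misreporting their values. Wu, Zhu, Cai and Zhu model this as the Battling Influencers Game (BIG), in which the receiver averages the reports and a pure Nash equilibrium (NE) always exists. A learner that sees only pooled pairwise comparisons does not compute this average. We ask whether any such learner still guarantees a pure NE, in the large-sample limit with bounded responses.

In dimension one, maximum likelihood does. In every higher dimension it fails for every response distribution, even on arbitrarily small action spaces containing all true values, and deciding whether a pure NE exists is NP-hard. If the responses have unit norm, or are finite in number, then *every* smooth consistent learner fails. If they have a density bounded below on some ball, an explicit ratio estimator succeeds. Among closed connected hypersurfaces of responses in dimension at least three, spheres are the only ones on which no learner succeeds.

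## 1 Introduction

A reviewer who expects a harsh colleague raises her score. The colleague, expecting this, lowers his. Such contests often end with everyone at one end of the scale, and then nobody has a reason to move.

Wu et al. (2025) make this precise. In their Battling Influencers Game each player picks a point of a convex set, a receiver forms an affine combination of the points, and each player wants the result near a personal target. They prove that BIG is a potential game, and that with distinct targets all but at most one player exaggerate to the boundary at every pure NE. They then turn to value alignment, where the receiver fits a Bradley–Terry–Luce (BTL) model to the players' labels. In a one-dimensional experiment the fit is close to an average, and the labelers reach a pure NE as BIG predicts.

This paper studies the alignment game without the affine approximation. **Which learning algorithms give strategic labelers a pure NE to settle on?** In dimension $d\ge2$ we obtain three answers.

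1. **Maximum likelihood never guarantees one.** This holds for every bounded response distribution and at arbitrarily small scales, where the fit is as close to an average as one likes (Theorems 7 and 8).
2. **With normalized embeddings, no smooth consistent learner guarantees one.** The same is true of finite response sets and of linear rewards (Theorem 3).
3. **With richer responses, a different learner does.** It is a ratio of two linear statistics of the labels (Theorem 4).

The obstruction does not exist on a line. When two reports disagree, the fit can drift off the line through them. A labeler who likes the drift seeks disagreement, one who dislikes it seeks agreement, and the two chase each other.

## 2 Related Work

Our game is that of Section 6 of Wu et al. (2025), in the large-sample limit. Their theorems concern affine receivers and are unaffected by our results. For scalar reports, equilibria of averaging rules and their nonlinear generalizations were described by Renault and Trannoy (2005) and Yamamura and Kawasaki (2013). Our observation for $d=1$ is in that tradition and is included for contrast. Hossain and Shah (2020) prove that pure NEs exist in a class of regression games where each agent controls one label.

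The closest nonexistence result we know is due to Feffer et al. (2023). They show that a pure NE can fail when two groups report unit vectors to an averaging rule. That result concerns one rule and a nonconvex action space. Here the action spaces are convex, and Theorem 3 covers all smooth consistent rules.

Other defects of preference learning are known. Siththaranjan et al. (2024) relate it to the Borda count and identify incentives to misreport. Ge et al. (2024) show that loss-based linear reward learning violates Pareto optimality. Kleine Buening et al. (2025) study strategyproofness, and Hays et al. (2026) and Fleisig et al. (2026) study manipulation of leaderboards. We ask only for the existence of a pure equilibrium, truthful or not.

Our tools include the influence function of Hampel (1974) and the set of outcomes one player can reach, which El-Mhamdi et al. (2023) studied for the geometric median. The integration by parts in Theorem 4 follows the idea of average derivative estimation (Powell et al., 1989).

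## 3 Problem Definition

Responses $y,y'\in\mathbb R^d$ are drawn independently from a distribution $P_Y$. Throughout, its support $S$ is compact and not contained in a hyperplane. Let $\Omega=S\times S$. A labeler with ideal point $\theta$ prefers $y$ to $y'$ with probability
$$p_\theta(y,y')=\sigma(u_\theta),\qquad u_\theta=\|y'-\theta\|^2-\|y-\theta\|^2=\xi^\top(\theta-m),$$
where $\sigma(u)=1/(1+e^{-u})$, $\xi=2(y-y')$ and $m=(y+y')/2$. Since $\Omega$ is compact, $\theta\mapsto p_\theta$ is a bounded real-analytic map from $\mathbb R^d$ to the space $C(\Omega)$ of continuous functions with the supremum norm.

Labeler $i$ supplies a fraction $w_i$ of the labels, using a possibly fake ideal point $x_i$. The labels are pooled, so in the large-sample limit the learner sees the function $\sum_i w_ip_{x_i}$. Fix an arbitrary open ball $B\subset\mathbb R^d$ of admissible reports.

**Definition 1 (Learner).** A learner is a $C^\infty$ map $T$ into $\mathbb R^d$, defined on an open subset of $C(\Omega)$ that contains all finite mixtures of $\{p_\theta:\theta\in B\}$. It must be *consistent*: $T(p_\theta)=\theta$ for all $\theta\in B$.

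**Definition 2 (Alignment Game).** An alignment game for $T$ has $n\ge2$ players, positive weights $w_i$ summing to one, a nonempty compact convex action space $\mathcal X\subset B$, and targets $t_i\in\mathbb R^d$. Player $i$ picks $x_i\in\mathcal X$ and has loss
$$\ell_i=\|\hat x-t_i\|^2,\qquad \hat x=T\Big(\sum_j w_jp_{x_j}\Big).$$
We call $T$ *stabilizing* if every alignment game for $T$ has a pure NE.

As in BIG, the targets need not lie in $\mathcal X$.

**Example 1 (Maximum likelihood).** Let $A(\theta)=\mathbb E\log(1+e^{u_\theta})$, with gradient and Hessian
$$M(\theta)=\mathbb E[\xi p_\theta],\qquad H(\theta)=\mathbb E[\sigma'(u_\theta)\xi\xi^\top]\succ0.$$
Then $M$ is an analytic diffeomorphism onto an open set. The expected log likelihood of data $p$ is $\theta^\top\mathbb E[\xi p]-A(\theta)$, up to a constant. For $p=p_x$ it is strictly concave with maximizer $x$, so it tends to $-\infty$ at infinity. It therefore has a unique maximizer for every mixture. Thus the maximum likelihood estimator (MLE), $T(p)=M^{-1}(\mathbb E[\xi p])$, is a learner, and
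$$M(\hat x)=\sum_i w_iM(x_i).\tag{1}$$

## 4 Pure NEs of the Alignment Game and Their Properties

We begin with a standard sufficient condition.

**Proposition 1 (Convex Reach).** *Suppose that for every $i$ and $x_{-i}$, the map $x_i\mapsto\hat x$ is injective on $\mathcal X$ and has convex image. Then a pure NE exists. In particular, the MLE is stabilizing when $d=1$.*

*Proof.* A compact convex set has a unique point nearest to $t_i$, so best responses are unique. They are continuous by the maximum theorem, and Brouwer's theorem gives a pure NE. For $d=1$, the map given by (1) is continuous and strictly increasing in $x_i$. ∎

**Remark 1 (Limits of games).** If continuous losses on a compact space of profiles converge uniformly, then limit points of pure NEs are pure NEs. So if the limit game has none, neither do nearby games. The same argument applies to small closed neighborhoods of $\mathcal X$. Each counterexample below can therefore be thickened to have nonempty interior.

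For a necessary condition, consider the *pull* of a small labeler reporting $x$ on a population reporting $\theta\in B$:
$$F_\theta(x):=\frac{d}{dw}\Big|_{w=0}T\big((1-w)p_\theta+wp_x\big)=DT(p_\theta)[p_x-p_\theta].$$
This function of $x$ is bounded and analytic on all of $\mathbb R^d$. By consistency, its derivative at $x=\theta$ is the identity.

It follows that no learner is exactly the weighted average. Otherwise $F_\theta(x)=x-\theta$ on $B$, hence everywhere, contradicting boundedness. The next theorem says that a stabilizing learner must still get the direction right.

**Theorem 2 (Straight Pull).** *If $T$ is stabilizing, then $F_\theta(x)$ is a scalar multiple of $x-\theta$ for all $\theta\in B$ and $x\in\mathbb R^d$. If this condition fails, some two-player game on a segment has no pure NE.*

*Proof.* Suppose it fails at $(\theta,x)$. Let $e$ be the unit vector from $\theta$ toward $x$, and choose $v\perp e$ with $v^\top F_\theta(x)\ne0$. For reports in $B$ on this line, put
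$$R_w(s_1,s_2)=T\big(wp_{\theta+s_1e}+(1-w)p_{\theta+s_2e}\big)-\theta,\qquad f_w=v^\top R_w.$$
The analytic function $s\mapsto v^\top F_\theta(\theta+se)$ is not identically zero, so its $j$th derivative at $0$ is nonzero for some $j$. That derivative equals $\partial_w\partial_1^jf_w(0,0)$ at $w=0$. Hence $\partial_1^jf_w(0,0)\ne0$ for some $w\in(0,1)$. Fix this $w$ and drop the subscript.

Let $k$ be the least integer such that $\partial_1^kf(s,s)\neq0$ for some $s$. Slide $\theta$ along the line so that this $s$ is $0$, and set $c=\partial_1^kf(0,0)/k!$. Consistency and the chain rule give
$$R(s,s)=se,\qquad \partial_1R(s,s)=we,\qquad \partial_2R(s,s)=(1-w)e.$$
Thus $k\ge2$. By Taylor's theorem, uniformly for $s_1,s_2\in[-1,1]$,
$$R(\epsilon s_1,\epsilon s_2)=\epsilon\big(ws_1+(1-w)s_2\big)e+O(\epsilon^2),$$
$$f(\epsilon s_1,\epsilon s_2)=c\,\epsilon^k(s_1-s_2)^k+O(\epsilon^{k+1}).$$

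Take weights $w,1-w$, actions $x_i=\theta+\epsilon s_ie$ with $s_i\in[-1,1]$, and targets
$$t_1=\theta+\frac{\epsilon^{1-k}}{c}v-\frac ew,\qquad t_2=\theta-\frac{\epsilon^{1-k}}{c}v-\frac e{1-w}.$$
Let $h(z)=z^k-z$. As $\epsilon\to0$, the normalized losses $(\ell_i-\|t_i-\theta\|^2)/(2\epsilon)$ converge uniformly to
$$-h(s_1-s_2)+\frac{s_2}{w}\qquad\text{and}\qquad h(s_1-s_2)+\frac{s_1}{1-w}.$$
So in the limit player 1 maximizes $h(s_1-s_2)$ and player 2 minimizes it.

Player 2 can always obtain $h=0$ by copying player 1. Player 1 can always obtain $h>0$: if $s_2>-1$ it plays slightly below $s_2$, and if $s_2=-1$ it plays $1$. The limit game has no pure NE, and Remark 1 finishes the proof. ∎

For two common kinds of response set, a straight pull is impossible.

**Theorem 3 (No Stabilizing Learner).** *Let $d\ge2$. If $S$ is contained in a sphere, or $S$ is finite, then no learner is stabilizing.*

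*Proof.* Suppose $T$ is stabilizing, so that Theorem 2 applies.

*Sphere.* Put the origin at its center. Then $u_x=\xi^\top x$, so $p_{-x}=1-p_x$. Fix $\theta\in B\setminus\{0\}$ and let
$$G(x)=DT(p_\theta)\big[p_x-\tfrac12\big].$$
This map is odd and bounded, $DG(\theta)=I$, and $G(x)-G(\theta)$ is a multiple of $x-\theta$.

Taking $x=0$ gives $G(\theta)=c\theta$ for some scalar $c$. Hence $G(x)-cx$ is a multiple of $x-\theta$ for every $x$. By oddness it is also a multiple of $x+\theta$. These two vectors are independent when $x\notin\mathbb R\theta$. So $G(x)=cx$ off that line, and by continuity everywhere. Now $DG(\theta)=I$ forces $c=1$, contradicting boundedness.

*Finite set.* Put the origin at some $\theta\in B$. The pull has the form
$$F(x)=\phi_0+\sum_{j=1}^J\phi_j\,\sigma\big(\xi_j^\top(x-m_j)\big),\qquad \phi_j\in\mathbb R^d,\quad \xi_j\ne0.$$
Fix an open cone on which every $\xi_j^\top x$ has a constant nonzero sign. For $e$ in this cone and $s$ large, geometric series give an absolutely convergent expansion
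$$F(se)=\sum_\lambda c_\lambda\exp(-s\lambda^\top e).$$
Here $\lambda$ ranges over the nonnegative integer multiples of the vectors $\pm\xi_j$, with signs chosen to be positive on the cone. The coefficients $c_\lambda\in\mathbb R^d$ do not depend on $e$.

Choose $e$ so that the numbers $\lambda^\top e$ are distinct and $e$ is parallel to no nonzero $c_\lambda$. This excludes only a null set. The function $s\mapsto F(se)$ is analytic with derivative $e$ at $0$, so some $c_\lambda$ is nonzero. Among these take the one with least $\lambda^\top e$, which exists because only finitely many exponents lie below any bound. Then $\exp(s\lambda^\top e)F(se)\to c_\lambda$ as $s\to\infty$. The left side is a multiple of $e$, a contradiction. ∎

The proofs of Theorem 2 and of the sphere case use only that $p_\theta$ is bounded and analytic and that $p_{-\theta}=1-p_\theta$. **The impossibility therefore also holds for the linear reward $\theta^\top y$, under every bounded response distribution.**

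With richer responses, a straight pull is available and can be made sufficient. Let $L$ be the diameter of $B\cup S$.

**Theorem 4 (A Stabilizing Learner).** *Assume one of the following.*

*(a) $P_Y$ has a density that is bounded below by a positive constant on some open ball $\Sigma$.*

*(b) $d\ge3$, and $P_Y$ has a positive continuous density on a closed connected smooth hypersurface $\Sigma$ that is not a sphere.*

*Then for every $\eta\in(0,1]$ there are bounded functions $g_0:\Omega\to\mathbb R$ and $g:\Omega\to\mathbb R^d$ such that*
$$T(p)=\frac{\mathbb E[gp]}{\mathbb E[g_0p]}$$
*is a stabilizing learner. It satisfies $\|\hat x-\sum_iw_ix_i\|\le\eta^2L$ for all reports in $B$.*

On a sample, this learner sums $g$ and $g_0$ over the comparisons won by the first response, and divides.

*Proof.* **Step 1: rich pairs.** The derivative of $u_\theta$ at $(y,y')\in\Sigma\times\Sigma$ along a tangent vector $(a,a')$ is
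$$2a^\top(\theta-y)-2a'^\top(\theta-y').\tag{2}$$
Call the pair $(y,y')$ *rich* if every affine function of $\theta$ has this form. We claim there are rich pairs with $\|y-y'\|$ arbitrarily small.

In case (a), any $y\ne y'$ will do. The affine functions vanishing at $y$ and those vanishing at $y'$ together span all affine functions.

In case (b), the two terms of (2) are arbitrary affine functions vanishing on the normal lines at $y$ and $y'$, respectively. If these lines are skew, an affine function can be prescribed on each of them independently, so the pair is rich.

To find skew normal lines, recall the classical fact that a closed connected hypersurface in $\mathbb R^d$, $d\ge3$, all of whose points are umbilic is a sphere. So at some $y\in\Sigma$ there is a tangent vector $a$ such that $a$ and the derivative $D_a\mathbf n$ of the unit normal are linearly independent. Move along $\Sigma$ to $y'=y+\delta a+O(\delta^2)$. The vectors
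$$\mathbf n(y),\qquad \frac{y'-y}{\delta},\qquad \frac{\mathbf n(y')-\mathbf n(y)}{\delta}$$
converge to the independent vectors $\mathbf n(y),a,D_a\mathbf n$. Hence the normal lines are skew for small $\delta\neq0$.

**Step 2: the learner.** Choose a rich pair with $\|y-y'\|<\eta/(2L)$. Near it, the linear map from tangent vectors to affine functions is onto, and so has a smooth right inverse. This gives smooth vector fields $V_0,\dots,V_d$, independent of $\theta$, with
$$V_0u_\theta=1,\qquad V_ku_\theta=\theta_k\quad(1\le k\le d).$$
Let $\psi\ge0$ be a nonzero smooth function with compact support in this neighborhood, on which $\|\xi\|\le\eta/L$. Let $\pi$ be the density of $(y,y')$ on $\Sigma\times\Sigma$. Define
$$g_k=-\frac{\operatorname{div}(\psi V_k)}{\pi},\qquad g=(g_1,\dots,g_d),\qquad \kappa(\theta)=\int_{\Sigma\times\Sigma}\psi\,\sigma'(u_\theta)>0,$$
with $g_k=0$ off the support of $\psi$. Integration by parts gives $\mathbb E[g_0p_\theta]=\kappa(\theta)$ and $\mathbb E[gp_\theta]=\kappa(\theta)\theta$. So $T$ is a learner, and
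$$\hat x=\frac{\sum_iw_i\kappa(x_i)\,x_i}{\sum_iw_i\kappa(x_i)}.\tag{3}$$

For $\theta\in B$ we have $|u_\theta|\le\eta\le1$ on the support of $\psi$. In this range
$$\sigma'''=\sigma'(1-6\sigma')<0,\qquad |\sigma''|/\sigma'=|\tanh(u/2)|\le\eta/2.$$
Hence $\kappa$ is concave on $B$, and $\|\nabla\log\kappa\|\le\eta^2/(2L)$ there. In particular $\kappa$ varies over $B$ by a factor of at most $e^{\eta^2/2}\le1+\eta^2$, which gives the stated bound on $\hat x$.

**Step 3: convex reach.** Fix $i$ and $x_{-i}$. Put
$$D=\sum_{j\ne i}w_j\kappa(x_j),\qquad c=\frac1D\sum_{j\ne i}w_j\kappa(x_j)x_j\in\mathcal X.$$
By (3), the report $x$ produces
$$\hat x=c+\frac{x-c}{q(x)},\qquad q(x)=1+\frac{D}{w_i\kappa(x)}.$$
The function $q$ is convex on $B$, and $\|\nabla\log q\|\le1/(2L)$. So for a unit vector $e$, the ratio $\alpha/q(c+\alpha e)$ is strictly increasing in $\alpha\ge0$ while $c+\alpha e\in\mathcal X$. The map $x\mapsto\hat x$ preserves each ray from $c$, and is therefore injective.

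For convexity of its image, take $x,x'\in\mathcal X$ and $\lambda\in[0,1]$. Define
$$\frac1r=\frac{\lambda}{q(x)}+\frac{1-\lambda}{q(x')},\qquad \mu=\frac{r\lambda}{q(x)},\qquad x''=\mu x+(1-\mu)x'\in\mathcal X.$$
Then
$$\lambda\frac{x-c}{q(x)}+(1-\lambda)\frac{x'-c}{q(x')}=\frac{x''-c}{r},\qquad r=\mu q(x)+(1-\mu)q(x')\ge q(x'').$$
As the report moves from $c$ to $x''$, the outcome moves continuously from $c$ to $c+(x''-c)/q(x'')$. It passes through $c+(x''-c)/r$. So the image is convex, and Proposition 1 applies. ∎

Theorems 3 and 4 together give the following dichotomy.

**Corollary 5 (Spheres Are the Only Exception).** *Let $d\ge3$, and let $P_Y$ have a positive continuous density on a closed connected smooth hypersurface. A stabilizing learner exists if and only if the hypersurface is not a sphere.*

## 5 The Maximum Likelihood Receiver

In this section $T$ is the MLE and $d\ge2$. We assume nothing about $P_Y$ beyond Section 3.

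### 5.1 Disagreement Moves the Fit Sideways

For a point $o$, define the symmetric bilinear map $\Gamma_o(a,b)=H(o)^{-1}D^2M(o)[a,b]$.

**Lemma 6 (The MLE Always Bends).** *There are $o\in B$ and orthonormal vectors $\tau,\nu$ such that*
$$\gamma:=\tau^\top\Gamma_o(\nu,\nu)>0,\qquad \beta:=\tau^\top\Gamma_o(\tau,\nu)>0.$$

*Proof.* Suppose $\Gamma_o(e,e)$ is a multiple of $e$ for all $e$ and all $o\in B$. By analyticity this holds for all $o\in\mathbb R^d$. Each curve $s\mapsto M(o+se)$ then has acceleration parallel to its nonzero velocity, so it is straight.

By Fubini's theorem we can choose $e$ with $\Pr(\xi\ne0,\ \xi^\top e=0)=0$. As $s\to\pm\infty$, the curve converges to $\mathbb E[\xi\,\mathbf 1\{\pm\xi^\top e>0\}]$. These endpoints do not depend on $o$. So distinct lines parallel to $e$ have the same image, contradicting the injectivity of $M$.

Fix, then, a point $o\in B$ at which $\gamma$ is nonzero for some orthonormal pair, and write $\Gamma=\Gamma_o$. Suppose $\beta$ vanishes for every orthonormal pair. Then for all $a,b$,
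$$\|a\|^2\,a^\top\Gamma(a,b)=(a^\top b)\,a^\top\Gamma(a,a).$$
The real polynomial $\|a\|^2$ is irreducible, so it divides $a^\top\Gamma(a,a)$. Hence $a^\top\Gamma(a,b)=(a^\top c)(a^\top b)$ for some vector $c$.

The trilinear form $z^\top\Gamma(a,b)-(z^\top c)(a^\top b)$ is thus antisymmetric in $(z,a)$ and symmetric in $(a,b)$, which forces it to vanish. It follows that $D^3A(o)[z,a,b]=(z^\top H(o)c)(a^\top b)$. This form is symmetric, and taking $a=b\perp z$ gives $c=0$. Then $\Gamma=0$, a contradiction.

So $\gamma$ and $\beta$ are nonzero analytic functions of the orthonormal pair. The manifold of pairs is connected up to the map $\nu\mapsto-\nu$, which preserves both zero sets. Hence some pair makes both nonzero. Negating $\tau$ changes only the sign of $\gamma$, and negating $\nu$ changes only the sign of $\beta$. ∎

Move the origin to $o$ and set $\Psi(x)=H(0)^{-1}(M(x)-M(0))$. Equation (1) becomes $\Psi(\hat x)=\sum_iw_i\Psi(x_i)$, where
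$$\Psi(x)=x+\tfrac12\Gamma(x,x)+O(\|x\|^3),\qquad \Psi^{-1}(x)=x-\tfrac12\Gamma(x,x)+O(\|x\|^3).\tag{4}$$

Consider reports $x_i=\epsilon s_i\nu$ with $s_i\in[-1,1]$. Let $\bar s$ and $\operatorname{Var}(s)$ be their weighted mean and variance. By (4),
$$\hat x=\epsilon\bar s\,\nu+\tfrac12\epsilon^2\operatorname{Var}(s)\,\Gamma(\nu,\nu)+O(\epsilon^3).$$
A player with target $-\lambda\tau$ therefore has normalized loss
$$\frac{\ell-\lambda^2}{\epsilon^2}=\bar s^{\,2}+K\operatorname{Var}(s)+O\big((1+|\lambda|)\epsilon\big),\qquad K=\lambda\gamma.\tag{5}$$
The error bound also holds for the first two derivatives in each $s_i$, uniformly in $n$ and the weights. Indeed, since $\sum_jw_j=1$, the map $z\mapsto\Psi^{-1}(\sum_jw_j\Psi(z_j\nu))$ has derivatives up to order three that are uniformly bounded near $0$ with respect to $\|z\|_\infty$.

**Example 2 (Hide and seek).** Take two players of equal weight, with $K_1=-3$ and $K_2=3$, and let $\epsilon\to0$. Player 2 responds with $s_2=s_1/2$. Player 1 has a strictly concave loss and runs to the endpoint whose sign is opposite to that of $s_2$. Best responses cycle through
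$$(1,\tfrac12),\quad(-1,\tfrac12),\quad(-1,-\tfrac12),\quad(1,-\tfrac12).$$
There is no pure NE in the limit, and hence none for small $\epsilon$.

### 5.2 Targets Inside the Action Space

In Example 2, distant targets magnify a small drift. The failure persists without them.

**Theorem 7 (No Pure NE at Small Scales).** *For every $P_Y$ and every ball $B$, the MLE has a two-player alignment game with no pure NE in which $\mathcal X\subset B$ is a quadrilateral containing both targets.*

*Proof.* **The action space.** Use Lemma 6 and the coordinates above. For small $\epsilon>0$, put
$$\tau'=\tau-\tfrac12\beta\epsilon\nu,\qquad a=\epsilon(3\tau+\nu),\qquad b=\epsilon(3\tau+2\nu)+\delta\tau.$$
By (4) and the intermediate value theorem, we can choose $\delta=O(\epsilon^2)$ so that $\tau^\top\Psi(a)=\tau^\top\Psi(b)$. Let $\mathcal X$ be the convex hull of $\pm2\epsilon\tau'$, $a$ and $b$. Near $0$ it coincides with the half-plane $C=\mathbb R\tau'+\mathbb R_{\ge0}\nu$. The point $\epsilon\tau$ is in its relative interior, because $\beta>0$.

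Define
$$v=\Psi(b)-\Psi(a),\qquad Q(z,z')=z^\top z'+\epsilon\,\tau^\top\Gamma(z,z').$$
For small $\epsilon$ the following three facts hold.

(i) *The maximizers of $\tau^\top\Psi$ on $\mathcal X$ are exactly $a$ and $b$.* Its gradient is $\tau+O(\epsilon)$, so it strictly increases along every segment from $[-2\epsilon\tau',2\epsilon\tau']$ to $[a,b]$. On $[a,b]$ it is strictly convex, because $\gamma>0$.

(ii) *For $x\in\{a,b\}$, the unique minimizer of $\|\Psi(x)+z\|$ over $z\in C$ is*
$$z_x=-\frac{\Psi(x)^\top\tau'}{\|\tau'\|^2}\,\tau'.$$
Indeed, $\Psi(x)+z_x$ is orthogonal to $\tau'$, and its inner product with $\nu$ is at least $\epsilon-O(\epsilon^2)>0$.

(iii) *We have $v^\top\tau'<0<Q(v,\tau')$.* Since $v=\epsilon\nu+O(\epsilon^2)$ and $v^\top\tau=0$,
$$v^\top\tau'=-\tfrac12\beta\epsilon^2+O(\epsilon^3),\qquad Q(v,\tau')=\tfrac12\beta\epsilon^2+O(\epsilon^3).$$

**The players.** Fix such an $\epsilon$. For a real parameter $\zeta$, let
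$$J(x,z)=Q(U,U)-2\zeta\,\nu^\top U,\qquad U=\Psi(x)+z,$$
and put
$$\Delta(z)=J(b,z)-J(a,z)=2Q(v,z)+Q\big(v,\Psi(a)+\Psi(b)\big)-2\zeta\,\nu^\top v.$$
By (ii) and (iii),
$$\Delta(z_b)-\Delta(z_a)=-\frac{2\,(v^\top\tau')\,Q(v,\tau')}{\|\tau'\|^2}>0.$$
Since $\nu^\top v\ne0$, we can fix $\zeta$ so that
$$\Delta(z_a)<0<\Delta(z_b).\tag{6}$$
Give the players weights $w,1-w$ and targets $t_1=\epsilon\tau+w\zeta\nu$ and $t_2=0$. Both targets lie in $\mathcal X$ for small $w$.

**No equilibrium.** Suppose there are pure NEs $(x_1,x_2)$ along a sequence $w\to0$. Player 2 can obtain $\hat x=O(w)$ by reporting $0$. Hence $\hat x=O(w)$ at equilibrium, and $z:=(1-w)\Psi(x_2)/w$ is bounded.

Pass to a subsequence with $x_1\to x_*$ and $z\to z_*$. Since $x_2/w=z+O(w)$, we have $z_*\in C$. For each $z'\in C$, the deviation to $wz'$ is eventually available to player 2. So $z_*$ minimizes $\|\Psi(x_*)+z'\|$ over $z'\in C$.

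If player 1 reports $x$, the outcome is $\Psi^{-1}(w(\Psi(x)+z))$. By (4), uniformly in $x\in\mathcal X$, its loss is
$$\|t_1\|^2-2w\epsilon\,\tau^\top(\Psi(x)+z)+w^2J(x,z)+O(w^3).$$
The term of order $w$ and fact (i) give $x_*\in\{a,b\}$. By (ii), $z_*=z_{x_*}$.

The term of order $w$ is no smaller at $x_1$ than at $a$ or $b$. Optimality of $x_1$ therefore gives
$$J(x_*,z_*)\le\min\{J(a,z_*),J(b,z_*)\}.$$
If $x_*=a$ this says $\Delta(z_a)\ge0$, and if $x_*=b$ it says $\Delta(z_b)\le0$. Both contradict (6). ∎

### 5.3 Deciding Whether a Pure NE Exists

**Theorem 8 (NP-Hardness).** *Fix any $d\ge2$, $P_Y$ and $B$. Given rational weights, rational targets, and a segment $\mathcal X$ with rational endpoints, it is NP-hard to decide whether the alignment game for the MLE has a pure NE.*

*Proof.* By continuity, we may take $o$ and the orthonormal pair $\tau,\nu$ to be rational, with $\gamma>0$. Fix a rational $\lambda_0$ with $\lambda_0\gamma\in[1,2]$. These are constants of the reduction.

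We reduce from PARTITION. Let $a_1,\dots,a_k$ be positive integers with sum $Z$, and put $N=4Z^2$. Use the segment and the targets of (5), with these players:

- Hider $i\in\{1,\dots,k\}$ has weight $w_i=a_i/N$ and $\lambda=-\lambda_0$, so $K_i\in[-2,-1]$.
- The seeker, player $0$, has weight $w_0=1-1/(4Z)$ and $\lambda=4Z\lambda_0$, so $K_0\in[4Z,8Z]$.

First ignore the error term in (5). The coefficient of $s_i^2$ in player $i$'s loss is $w_i(w_i+K_i(1-w_i))$. For a hider it is at most $-w_i/2$, so every best response is $\pm1$. For the seeker it is at least $3/4$.

Let $r=\sum_{i\ge1}w_is_i$. The seeker's best response is
$$s_0=\frac{(K_0-1)\,r}{w_0+K_0(1-w_0)}\in(-1,1).$$
It yields
$$\bar s=\Lambda r,\qquad \Lambda=\frac1{w_0/K_0+1-w_0}\ge2Z.$$
A hider who switches endpoints lowers its loss by
$$4(1-K_i)\,w_i\,(s_i\bar s-w_i).$$
If $r=0$, this is at most $-8/N^2$ for every hider. If $r\ne0$ and all hiders are at endpoints, then $|r|\ge1/N$. A hider with $s_i=\operatorname{sign}r$ then has $s_i\bar s\ge2Z/N\ge2w_i$, and gains at least $8/N^2$ by switching. So a pure NE exists exactly when the $a_i$ can be split evenly.

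Now restore the error, which is $O(Z\epsilon)$ together with its first two derivatives. Take $\epsilon=c/(ZN^2)$ for a sufficiently small rational constant $c>0$. The hiders' losses remain strictly concave. The seeker's loss remains strongly convex, and its best response moves by $O(Z\epsilon)$. Each switching gain changes by $O(Z\epsilon)$, which is less than the margin $8/N^2$. The equivalence therefore holds in the exact game. All numbers have polynomial length. ∎

## 6 Implications to Value Alignment

**Exaggeration survives.** For both the MLE and the learner of Theorem 4, the map $x_i\mapsto\hat x$ is continuous and injective, hence open on the interior of $\mathcal X$. A player in the interior at a pure NE must therefore have $\hat x=t_i$. So the all-but-at-most-one exaggeration theorem of Wu et al. holds exactly for these learners, whenever a pure NE exists.

**Closeness to an average does not decide existence.** The MLE on a small action space and the learner of Theorem 4 are both arbitrarily close to an average. Only the second guarantees a pure NE. By Proposition 1, a one-dimensional experiment cannot reveal this difference.

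**The impossibility can be avoided by changing the model.** A learner that knows who gave each label can fit the labelers separately and average the results, which recovers BIG. A linear statistic $\mathbb E[gp]$ gives up consistency, but it is an affine receiver in the variables $\mathbb E[gp_{x_i}]$. A minimizer of BIG's potential is then a pure NE.

The labelers' loss matters as well. Suppose that under the MLE they minimize
$$\mathbb E\,\mathrm{KL}(p_{\hat x}\,\|\,p_{t_i})=A(t_i)-A(\hat x)-M(\hat x)^\top(t_i-\hat x).$$
By (1), this differs from
$$\hat x^\top M(\hat x)-A(\hat x)-\sum_jw_jt_j^\top M(x_j)$$
by a term independent of $x_i$. The latter is thus an exact potential, and a pure NE exists in every dimension.

## 7 Conclusion and Future Work

Above dimension one, the existence of pure NEs in value alignment depends on the learner and on the geometry of the responses. Maximum likelihood never guarantees it. No smooth consistent learner guarantees it for normalized or finite response sets. A ratio estimator guarantees it when the responses fill an open set or, for $d\ge3$, a closed connected hypersurface other than a sphere.

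Our results concern the large-sample limit. By Remark 1, the counterexamples extend to sufficiently large finite samples whenever the expected losses converge uniformly, while Theorem 4 then gives only approximate equilibria. We have not determined whether Theorem 3 holds with targets confined to $\mathcal X$, which other supports admit a stabilizing learner, or whether best response dynamics converge under the ratio estimator.
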